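# How Fast Can Lock-Free Algorithms Run Without Helping?

Claude

*Autonomous unpublished manuscript*

## Abstract

Alistarh, Censor-Hillel and Shavit showed that a uniformly random scheduler can stand in for the helping mechanisms of wait-free algorithms. Under it, a plain compare-and-swap (CAS) loop run by $n$ processes completes an operation every $O(\sqrt n)$ steps. They asked whether the factor $\sqrt n$ can be avoided.

We show that with reads, writes and CAS it cannot be avoided without helping, as defined by Censor-Hillel, Petrank and Timnat. Under the uniform scheduler, every linearizable, obstruction-free, help-free queue, stack or fetch-and-increment counter has system latency $\Omega(\sqrt n)$ when all processes keep inserting or incrementing. The number and size of the registers are unrestricted.

Wider instructions change the exponent. For each fixed $k\ge2$, we give a randomized lock-free, help-free universal construction from $k$-word CAS on unbounded registers, with latency $O(n^{1/(2k)}\log^3 n)$. For help-free queues and stacks, we prove lower bounds of $\Omega(n^{1/4})$ for $k=2$ and $\Omega(n^{1/(2k+1)})$ for every fixed $k$. For these objects, each additional word gives a polynomial speedup.

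## 1 Introduction

Wait-free algorithms usually rely on *helping*: one process makes another's operation take effect. Simple lock-free algorithms do without it, at the risk of starving a process. Alistarh, Censor-Hillel and Shavit [3] showed that a random scheduler removes this risk for bounded lock-free algorithms. For the loop that reads a register and then tries to update it by CAS, they bounded the *system latency*, the average number of steps per completed operation, by $O(\sqrt n)$. Their paper ends by asking whether other algorithms avoid this factor.

With helping, some do. Given unbounded registers, the construction of Afek, Dauber and Touitou [1] can be made to run in $O(\log n)$ steps under every schedule, as Jayanti observed [9]. But the appeal of [3] is that the programmer can leave helping out. Without it, one may still back off, guess future values, reuse old ones, spread the state over many registers, or clean up after other processes. Can any of this beat $\sqrt n$?

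**Contribution.** We prove the following bounds on the system latency of help-free queues and stacks under the uniform scheduler. Here $k$-CAS is CAS on up to $k$ registers, for fixed $k$.

| Instruction | Lower bound | Upper bound |
|---|---|---|
| CAS | $\Omega(\sqrt n)$, Theorem 1 | $O(\sqrt n)$, from [3] |
| 2-CAS | $\Omega(n^{1/4})$, Theorem 3 | $O(n^{1/4}\log^3n)$, Theorem 4 |
| $k$-CAS, $k\ge3$ | $\Omega(n^{1/(2k+1)})$, Theorem 2 | $O(n^{1/(2k)}\log^3n)$, Theorem 4 |

The first row also holds for fetch-and-increment, so the counter analyzed in [3] is asymptotically optimal among help-free counters built from CAS. The lower bounds cover randomized and obstruction-free implementations, and use a workload of insertions or increments. The upper bounds hold for every deterministic sequential object and every workload, but use unbounded registers. As in [3], only shared-memory steps are counted.

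We first show that help-freedom forces each operation of the workload to *commit* at one of its own steps. For queues and stacks, the memory must then record the order of the commits. If commits were too frequent, this record would let us compress the random schedule.

Our algorithm records the order mostly by *guessing*. A CAS on two registers can move a short symbol between them without first reading it, provided the process guesses the symbol. This avoids the wait of about $\sqrt n$ steps for some process to be scheduled twice.

**Related work.** Alistarh, Sauerwald and Vojnović [4] determined the latency of the CAS loop under any fixed scheduling distribution. Like those of [3], their bounds concern one algorithmic pattern. Bender et al. [6] prove upper and lower bounds in a different stochastic model, which has parallel steps and charges for write contention. Attiya and Hendler [5] prove worst-case lower bounds for implementations from $k$-CAS.

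Censor-Hillel, Petrank and Timnat [7] defined help-freedom and showed that help-free queues built from reads, writes and CAS cannot be wait-free. Aksenov, Kuznetsov and Shalyto [2] gave the proof for stacks. These results construct a starving schedule, and give no bound on throughput under a random one. We know of no earlier latency lower bound for all help-free implementations in the model of [3].

Our commuting and overwriting arguments descend from [7, 8]. The tapes in our algorithm use the tree of toggles that underlies diffracting trees [10].

**Roadmap.** Section 2 gives the model, and Section 3 derives commit steps from help-freedom. Section 4 proves the lower bounds. Section 5 presents and analyzes the algorithm.

## 2 System Model

### 2.1 Preliminaries

**Processes and Objects.** There are $n$ processes and any number of unbounded registers. Fix $k\ge1$. Hidden constants depend only on $k$, and $n$ is sufficiently large.

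In one *step*, a process writes one register, reads up to $k$ registers, or applies a $k$-CAS. A write returns nothing. A $k$-CAS names up to $k$ distinct registers, each with an expected and a new value. It installs the new values if all the expected values are present, and in either case returns the values found. For $k=1$ this is the augmented CAS of [3]. A step is *effective* if it is a write or a successful CAS.

A *counter* has one method, which returns the number of earlier operations. Queues and stacks start empty. We call their methods *insert* and *remove*, and a remove reports when the object is empty.

**Executions and Schedules.** An operation is specified by its process, its position in that process's sequence, its method and its argument. It is invoked at its first step and returns at its last. A process's state includes its whole local history. A *schedule* is a sequence of processes, and $E\alpha$ is the execution $E$ continued by the schedule $\alpha$.

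A *linearization* of a finite execution is a legal sequence of all its completed operations and some pending ones, consistent with their responses and real-time order. All implementations below are linearizable. They are also *obstruction-free*: a process running alone finishes its operation. An implementation is *lock-free* if every infinite execution completes infinitely many operations.

By fixing the coins in advance, we view a randomized implementation as a distribution over deterministic ones, independent of the schedule. It has a property if almost all of these do.

### 2.2 Helping

**Definition 1** (after [7]). Let $f$ assign a linearization to each finite execution. Operation $a$ is *decided before* operation $b$ at $E$ if both occur in some extension of $E$, and no extension $E'$ has $b$ before $a$ in $f(E')$. An implementation is *help-free* if, for some $f$, only a step of $a$ can cause $a$ to become decided before another operation.

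The requirement that both operations can occur only discards vacuous decisions. We use the definition in the following form.

$(*)$ If $a$ is decided before $b$ at an extension of $E$ with no further steps of $a$, then it is so at $E$.

### 2.3 Complexity Measures

A *workload* gives each process an infinite sequence of operations. The *uniform scheduler* gives each step to an independent, uniformly random process, and no process crashes. If $N(T)$ operations complete in the first $T$ steps, the *system latency* is $\limsup_T T/\mathbb E[N(T)]$.

Our lower bounds limit $\mathbb E[N(T)]$ uniformly over deterministic implementations, so they extend to randomized ones by averaging.

## 3 From Help-Freedom to Commit Steps

Fix a deterministic help-free counter, queue or stack. The *standard* workload consists of increments, or of insertions of distinct items. We also call its operations and executions standard. At the end of a standard execution, each process is *poised* to execute an instruction determined by its state.

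A standard operation is *committed* if it is decided before some standard operation of another process.

**Lemma 1.** *Let $E$ be a standard execution and $a$ a standard operation.*

1. *Initially $a$ is uncommitted. It becomes committed at one of its own steps, no later than its last, and stays committed in standard extensions.*
2. *If $a$ is committed at $E$, it is decided before every operation $b$ whose position is unused in $E$.*
3. *If $a$ is uncommitted at $E$, every extension with no further steps of $a$ has a linearization without $a$.*
4. *If $a$ is committed at $E$ and a standard operation $b$ is not, then $a$ is decided before $b$.*

*Proof.* (1) Initially, any operation of another process can be completed before $a$ starts. Once $a$ completes, it precedes all operations invoked later. The rest follows from Definition 1.

(2) This is clear if $b$ belongs to the process of $a$. Otherwise, let $a$ be decided before a standard operation $c$ of another process $r$.

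Suppose $b$ does not belong to $r$. Run $r$ alone until $c$ has returned. From then on, a linearization with $b$ before $a$ also has $c$ before $a$. So $a$ is decided before $b$, and $(*)$ applies. If $b$ belongs to $r$, first use the preceding case to replace $c$ by a future standard operation of a third process.

(3) Suppose $a$ is in every linearization of such an extension $E'$. Let $c$ be a standard operation of another process whose position is unused in $E'$. Take any linearization of an extension of $E'$ that contains $c$. Its prefix before the first operation invoked after $E'$ is a linearization of $E'$, and so contains $a$. Thus $a$ is decided before $c$ at $E'$. By $(*)$ it is committed at $E$, a contradiction.

(4) By (2), we may assume that $b$ is pending. If $a$ and $b$ have the same process, then $a$ returned before $b$ began. Otherwise let $r$ be a third process.

For a queue or stack, let $r$ finish its operation and then remove until some remove $e$ reports empty. By (3), the item of $b$ is not returned, so $b$ cannot precede $e$ in a linearization of any extension. By (2), $f$ never puts $e$ before $a$. Hence it never puts $b$ before $a$.

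For a counter, finish all pending operations except $a$ and $b$, and then let $r$ perform a new operation $e$. Let $m$ be the number of invoked operations other than $a,b,e$. By (3), $e$ returns at most $m+1$. By (2), $f$ never puts $e$ before $a$. If it put $b$ before $a$ in an extension, then $e$ would have $m+2$ predecessors.

In both cases $a$ is decided before $b$ without taking a step, and $(*)$ applies. ∎

A *commit* is a step at which an operation becomes committed. Let $\kappa(E)$ list the operations committed in $E$, in commit order. By Lemma 1(4), each is decided before those that follow it. The schedules below are run under the standard workload.

**Lemma 2.** *Suppose $E\alpha$ and $E\beta$ end with the same memory contents.*

1. *If some process appears in neither schedule, they contain equally many commits. For a queue or stack, moreover, $\kappa(E\alpha)=\kappa(E\beta)$.*
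2. *Suppose both contain a commit. If the process $p$ that makes the first commit of $\alpha$ ends in the same state in both, then it also makes the first commit of $\beta$.*

*Proof.* For a counter, the $i$th committed operation returns $i-1$. To see this, finish all pending operations and apply $f$. For (1), let the idle process finish its operation and perform one more. It gets the same response in both executions. For (2), the relevant operation of $p$ returns $|\kappa(E)|$ in both, after running alone if necessary.

For a queue or stack, let a process $r$ finish its operation, reaching an execution $E'$, and then remove until the object is empty. Finish all pending operations and apply $f$. By Lemma 1, the operations of $\kappa(E')$ appear in commit order before the removes, and no other item is returned. So $r$ sees exactly $\kappa(E')$, or its reverse. This is the commit sequence at the start of its run, followed by its own operation if that was pending and uncommitted. Take $r$ to be the idle process for (1), and $p$ for (2). ∎

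A process is *armed* if its next step, taken now, would be a commit.

**Lemma 3.**

1. *Every commit changes the memory.*
2. *The instructions of any two armed processes name a common register.*
3. *Let $p$ be armed at $E$, and let $\alpha$ avoid $p$ and at least one other process. Suppose that, when $\alpha$ is run from $Ep$, each step naming a register of $p$'s commit is ineffective and is the only step of its process in $\alpha$. Then $\alpha$ contains no commit.*

*Proof.* For (1), apply Lemma 2(1) to the commit and the empty schedule. For (2), steps of $p$ and $q$ on disjoint registers commute, so $pq$ and $qp$ would contradict Lemma 2(2).

For (3), delete those ineffective steps from $\alpha$ to get $\alpha'$. Then $Ep\alpha$ and $E\alpha'p$ have the same memory and the same state of $p$. If $p\alpha$ had two or more commits, then by Lemma 2 so would $\alpha'p$, and $p$ would make the first. But the only step of $p$ comes last. ∎

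## 4 Lower Bounds on System Latency

**Proof Strategy.** We fix an arbitrary standard execution $E$ and bound the expected number of commits in the *window* of the next $W$ steps. Every completed operation has committed, so summing over windows bounds $\mathbb E[N(T)]$. Note that at most $n+W$ instructions are poised at some time during a window.

### 4.1 Single-Word CAS

**Theorem 1.** *For $k=1$, every linearizable, obstruction-free, help-free counter, queue or stack has system latency $\Omega(\sqrt n)$ under the uniform scheduler and the standard workload.*

Call two armed processes *twins* if they are poised to execute the same instruction.

**Lemma 4.** *Let $k=1$, and let $p$ be armed at $E$ on a register $X$ that holds $u$.*

1. *No other process is poised to write $X$.*
2. *If $q$ is a twin of $p$ and $\alpha$ avoids both, then $X\ne u$ at the end of $Ep\alpha$.*

*Proof.* (1) If $q$ is poised to write $X$, then $Eq$ and $Epq$ have the same memory and the same state of $q$. By Lemma 2(1), the schedule $q$ contains a commit. By Lemma 2(2), $q$ then makes the first commit of $pq$, which is false.

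(2) Otherwise $Ep\alpha q$ and $Eq\alpha p$ have the same memory and the same state of $p$, contradicting Lemma 2(2). ∎

*Proof of Theorem 1.* Let $W=\lfloor n/4\rfloor$ and $\ell=\lfloor\sqrt n/4\rfloor$. By Lemmas 3 and 4, when two or more processes are armed, all of them are poised to CAS the same register $X$, expecting its current value $u$.

Call an armed process *exceptional* in either of two cases:

- At most $\sqrt n$ processes are armed.
- It has no twin, and more than $\sqrt n$ processes are poised to CAS $X$ expecting its new value.

Armed processes without twins have distinct new values. So at most $\sqrt n$ processes are exceptional at any moment, and they make at most $W/\sqrt n$ commits in expectation.

Now condition on the history through a commit by a non-exceptional process $p$, which changes $X$ from $u$ to $v$. Call this commit *costly* if

- (i) the next $\ell$ steps contain no commit, or
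- (ii) $X$ does not hold $u$ during the next $W$ steps.

Suppose $p$ has no twin. With probability at least $1-\ell(\sqrt n+\ell)/n\ge1/2$, the next $\ell$ steps go to distinct processes other than $p$, none of which expects $v$ in $X$. None writes $X$, by Lemma 4(1), so Lemma 3(3) gives (i).

Suppose $p$ has a twin $q$. With probability at least $1-2W/n\ge1/2$, neither is scheduled in the next $W$ steps, and Lemma 4(2) gives (ii).

Hence the expected number of non-exceptional commits is at most twice that of costly ones. At most $W/\ell+1$ commits in the window satisfy (i). Those satisfying (ii) have distinct pairs $(X,u)$, and each pair is expected by more than $\sqrt n$ of the at most $2n$ instructions. So there are at most $2\sqrt n$ of them. The window therefore has $O(\sqrt n)$ commits in expectation. ∎

### 4.2 General Bound for $k$-CAS

**Theorem 2.** *For every fixed $k$, every linearizable, obstruction-free, help-free queue or stack has system latency $\Omega(n^{1/(2k+1)})$ under the uniform scheduler and the standard workload.*

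Let $3\le L\le\sqrt n$ and $W=\lfloor n/L\rfloor$. A step is *repeated* if its process takes more than one step in the window.

A commit leaves a *token* on each register it names. The next effective step naming that register *ends* the token. A token that is not ended in the window *survives*. A step *meets* the token if it names the register after the commit and no later than the ending step.

A commit is *eligible* if it is not repeated, no repeated step meets any of its tokens, and it is not the last commit in the window. By Lemma 3(3), an eligible commit has a token that is ended no later than the next commit. Choose one such token and call it *quick*. An eligible commit is *lasting* if one of its tokens survives.

**Lemma 5.** *For a queue or stack, the following hold.*

1. *If $L^{2k}\le n/8$, the expected number of commits in the window that are not lasting is $O(n/L^2)$.*
2. *If $L^{2k+1}\le n/8$, the expected number of all commits in the window is $O(n/L^2)$.*

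*Proof.* The expected number of repeated steps is at most $W^2/n\le n/L^2$, and each meets at most $k$ tokens. So $O(n/L^2)$ commits are ineligible in expectation.

In case (1), *hide* the eligible commits that are not lasting. In case (2), hide all eligible commits. The other steps are *visible*. Let $H$ be the number of hidden commits, and let $S$ of them be lasting. For the rest of the proof, tokens are those of hidden commits.

*Encoding.* A *label* consists of a position in the window, the index of a register within the instruction at that position, and one of three types. There are $3kW$ possible labels.

- A quick token ended by a visible step gets only a *quick* label, at that step.
- Any other token gets a *first* label at the first visible step that meets it, if there is one. It also gets a *last* label at its ending step, if that step exists and is visible.

A quick token gets at most one label. So does a surviving token, which is never quick. Hence there are at most $(2k-1)H-S$ labels.

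The *code* of the schedule consists of four parts:

- the set of hidden positions;
- the process at each visible position;
- the set of labels;
- a set of $S$ records, each giving the process of a lasting hidden commit and the indices of its surviving tokens.

*Decoding.* We show that, given $E$, the code determines the schedule. A step that meets a token is not repeated, so its instruction is the one poised at $E$. In particular, we know the register of every label.

Scan the window in order. Declare a register *dirty* on reaching a first label for it. For a quick label, do so at the preceding hidden position, which is where that token was created. Declare the register *clean* after a last or quick label for it. All registers start clean.

At a visible step naming $X$, the register is dirty exactly when the step meets a token on it. Indeed, such a token has been announced by its first or quick label, and has not been ended earlier. Conversely, once $X$ carries a token, it carries one until a visible effective step names it, because a hidden step that ends a token leaves another. That visible step has a last or quick label.

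We can now simulate the visible steps. For each register, keep the value left by the latest visible effective step, or its value at $E$ if there is none.

- A step naming only clean registers is simulated exactly. This covers all steps of repeated processes, so their instructions are known inductively.
- A step naming a dirty register is effective exactly when it has a last or quick label. Its response is not needed, since its process takes no further step.

The records supply the values of the registers with surviving tokens. So the code determines the final memory.

Take two schedules with the same code. Since $2W<n$, some process appears in neither, and by Lemma 2(1) they have the same commit sequence. The hidden commits are those whose processes have no visible step. Their order assigns them to the hidden positions, so the two schedules are equal.

*Counting.* For $x\ge1$, a set of size $N$ has at most $x^m(1+1/x)^N\le x^me^{N/x}$ subsets of size at most $m$. Use $x=L$ for positions and labels, and $x=L^2$ for the $2^kn$ possible records. The number of codes with given $H$ and $S$ is at most

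$$n^{W-H}\cdot L^{H}\cdot L^{(2k-1)H-S}\cdot L^{2S}\cdot e^{cn/L^2}=n^{W-H}L^{2kH+S}e^{cn/L^2},$$

where $c=1+3k+2^k$. We have $S=0$ in case (1) and $S\le H$ in case (2). All $n^W$ schedules are equally likely, so in both cases

$$\Pr[H=h]\le(h+1)8^{-h}e^{cn/L^2}\le4^{-h}e^{cn/L^2}.$$

Therefore $\mathbb E[H]=O(n/L^2)$. ∎

Theorem 2 follows from Lemma 5(2) with $L=(n/8)^{1/(2k+1)}$.

### 4.3 Two-Word CAS

**Theorem 3.** *For $k=2$, the bound of Theorem 2 improves to $\Omega(n^{1/4})$.*

*Proof.* Let $L=(n/8)^{1/4}$ and $W=\lfloor n/L\rfloor$. By Lemma 5(1), it suffices to show that $O(n/L^2)$ commits are lasting in expectation.

Consider the instructions poised so far in the window. A register is *popular* once more than $L^2$ of them name it. A pair $(X,u)$ is *heavy* once more than $n/(2L)$ of them expect $u$ in $X$. At most $4n/L^2$ registers ever become popular, and at most $8L$ pairs ever become heavy.

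At each moment, let $A$ be the set of armed processes that name two registers, at least one of them unpopular. A lasting commit names two registers, and distinct surviving tokens lie on distinct registers. So all but $4n/L^2$ lasting commits are made by members of $A$. Those made while $|A|\le n/L$ number at most $W/L$ in expectation.

Suppose $|A|>n/L=8L^3$. For $p\in A$, let $Y_p$ be an unpopular register of $p$, and let $X_p$ be its other register. By Lemma 3(2), all but $L^2$ members of $A$ name $X_p$, which is therefore popular. For $p,q\in A$, some member names both $X_p$ and $X_q$. That member names only one popular register, so all the $X_p$ are one register $X$. Every member expects the current value $u$ of $X$, so $(X,u)$ is heavy.

Let $v_p$ be the new value of $p$ for $X$. Call $p$ *exceptional* if $(X,v_p)$ is heavy and every $q\in A$ with $v_q=v_p$ has $Y_q=Y_p$. At most $8L\cdot L^2=n/L$ processes are exceptional, so they too make at most $W/L$ commits in expectation.

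Let $\ell=\lfloor L/10\rfloor$ and $m=\lfloor L^2/10\rfloor$. Call a commit by a non-exceptional $p\in A$ *costly* if

- (i) the next $\ell$ steps contain no commit, or
- (ii) $X$ does not hold $u$ from that commit through the next $m$ steps.

The window has at most $(W/\ell+1)+8L(W/m+1)=O(n/L^2)$ costly commits. It remains to show that each such commit by $p$ is costly with conditional probability at least $1/2$.

Choose $q\in A$ with $Y_q\ne Y_p$, and with $v_q=v_p$ if $(X,v_p)$ is heavy. Let $\alpha$ be the $m$ steps after the commit. We require the following, in terms of the instructions poised just before the commit.

- The processes of $\alpha$ are distinct, and none names $Y_p$ or $Y_q$. In particular, $\alpha$ avoids $p$ and $q$.
- If $(X,v_p)$ is not heavy, none of the first $\ell$ expects $v_p$ in $X$.
- If at most $m$ processes are poised to write $X$, none of the first $\ell$ is among them.

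The probability that some requirement fails is at most

$$\frac{m(m+2L^2)+\ell\,(n/(2L)+m)}{n}<\frac12.$$

Assume they all hold but the commit is not costly. Then $X=u$ after some prefix $\alpha'$ of $\alpha$. If $v_q=v_p$, the schedules $p\alpha'q$ and $q\alpha'p$ end with the same memory and the same state of $p$. This contradicts Lemma 2(2).

Otherwise $(X,v_p)$ is not heavy, so $v_p\ne u$. Since (i) fails, Lemma 3(3) gives an effective step on $X$ among the first $\ell$. The first such step must be a write, and it lies in $\alpha'$. By the third requirement, more than $m$ processes were poised to write $X$, so one of them, $w$, is absent from $\alpha$.

Delete from $\alpha'$ the steps that name $X$ before this first write, all of which are ineffective, to get $\alpha''$. Then $p\alpha''qw$ and $q\alpha''pw$ end with the same memory and the same state of $p$. This again contradicts Lemma 2(2). ∎

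## 5 A Help-Free Universal Construction using $k$-CAS

**Theorem 4.** *For every fixed $k\ge2$, every deterministic sequential object has a randomized linearizable, lock-free, help-free implementation from $k$-CAS on unbounded registers. Its system latency under the uniform scheduler is $O(n^{1/(2k)}\log^3n)$ for every workload.*

A process commits by placing its operation in a random *mailbox*. To keep the order of commits, the system must record the mailbox's address, which has $2k-2$ digits in base $L\approx n^{1/(2k)}$. Each of the other $k-1$ registers in the commit conveys two digits. A *gate* conveys one by its old value and one by its new value. A *pool register* conveys one by its index and one by its new value.

### 5.1 The Algorithm

Let $L$ be the least power of two with $L^{2k}\ge n$, so that $L^{2k}=\Theta(n)$. Write $[L]=\{0,\dots,L-1\}$, and define $D$ by $2^D=L^{2k-1}$.

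A *rule* is a single CAS with all its arguments fixed. We write $R:u\to v$ for the expected and new value of $R$. A register in a "provided" clause is compared and left unchanged. Each description below stands for one rule per choice of its parameters.

**Tapes.** A *tape* is a complete binary tree of registers, of depth $D$. Each node holds a toggle bit and either a symbol of $[L]$ or $\bot$. It starts as $(0,\bot)$. To *feed* $s$ to a tape is to change its root from $(b,\bot)$ to $(b,s)$. An internal node $y$ with children $y0,y1$ has the rules

$$y:(b,s)\to(1-b,\bot),\qquad yb:(b',\bot)\to(b',s).$$

Number the symbols fed to a tape from $0$. By induction on $d$, each node at depth $d$ receives, in order, the symbols in one fixed residue class modulo $2^d$.

**Shared Registers.** The algorithm uses the following.

- The gate $X$, initially $\mathsf{open}(0)$, and a register $\Phi$, initially $0$.
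- A mailbox $G[g]$ for each $g\in[L]^{2k-2}$, initially $\bot$.
- Pools numbered $h=1,\dots,k-2$. Pool $h$ has registers $P_h[j]$ for $j\in[L]$, initially $\bot$. It also has flags $F_h[j]$, a bit $B_h$, and a complete binary tree of *mark* bits $M_h[y]$ with leaves $j\in[L]$. All these bits start at $0$.
- One *main tape*, and one tape for each pool register.
- An *archive* for each mailbox and each tape leaf, holding a list that starts empty. We call mailboxes and tape leaves *outlets*.
- One register for each process, written only by that process.

**Commits.** An *attempt* for operation $a$ at address $g=(\varphi,c_0,j_1,c_1,\dots,j_{k-2},c_{k-2})$ is the $k$-CAS

$$X:\mathsf{open}(\varphi)\to\mathsf{emit}(0,c_0),\qquad P_h[j_h]:\bot\to c_h\ \ (1\le h\le k-2),\qquad G[g]:\bot\to a.$$

A successful attempt is a commit.

**Rules.** Besides the tape rules, we have:

- **R1.** $X:\mathsf{emit}(h,s)\to\mathsf{next}(h+1)$, and feed $s$ to the main tape, for $0\le h\le k-2$.
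- **R2.** $X:\mathsf{next}(k-1)\to\mathsf{open}(\varphi')$ and $\Phi:\varphi\to\varphi'$, where $\varphi'=\varphi+1\bmod L$.

For $k=2$ there are no others. For $k\ge3$, the following rules find the newly filled register of pool $h$ by elimination, and then empty it. Each names at most three registers.

- **R3.** $X:\mathsf{next}(h)\to\mathsf{seek}(h,\mathrm{root},b)$ and $B_h:1-b\to b$.
- **R4.** $M_h[j]:1-b\to b$, provided $B_h=b$ and $P_h[j]=\bot$. A second version requires $F_h[j]=1$ in place of $P_h[j]=\bot$.
- **R5.** $M_h[y]:1-b\to b$, provided both children of $y$ have mark $b$.
- **R6.** $X:\mathsf{seek}(h,y,b)\to\mathsf{seek}(h,y',b)$ for a child $y'$ of $y$, provided the sibling of $y'$ has mark $b$.
- **R7.** $X:\mathsf{seek}(h,j,b)\to\mathsf{found}(h,j,b)$, $M_h[j]:1-b\to b$ and $F_h[j]:0\to1$, for a leaf $j$.
- **R8.** $X:\mathsf{found}(h,j,b)\to\mathsf{emit}(h,j)$, provided the root has mark $b$.
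- **R9.** $P_h[j]:s\to\bot$, $F_h[j]:1\to0$, and feed $s$ to the tape of $P_h[j]$.

Divide the rules into $O(\log n)$ classes. Rules R1–R8 form a class of size $O(L)$, and R9 forms a class of size $O(L^2)$. For each depth $d<D$, the rules of the main tape form a class of size $O(2^dL)$, and those of all other tapes form a class of size $O(2^dL^2)$.

**Process Code.** Each process remembers the longest prefix it has learned of every archive. At each step, process $p$ picks one of six actions. All choices are uniform and independent, and an action with nothing to do is a dummy read.

1. *Attempt.* If the current operation has not committed, make an attempt at a random address.
2. *Guess.* Try a random rule from a random nonempty class.
3. *Look.* With equal probability, choose a random mailbox or a random tape leaf. Read it together with its archive.
4. *Flush.* If the last look found a full outlet, apply a 2-CAS that expects the two values read, empties the outlet, and appends its content to the archive.
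5. *Tell.* Write all known prefixes to the register of $p$.
6. *Listen.* Read the register of process $p+2^i\bmod n$, for a random $0\le i<\lceil\log_2n\rceil$.

A committed operation returns as soon as the known prefixes let its process reconstruct the commit sequence up to that operation, as described below. The response is computed by replaying this sequence.

### 5.2 Correctness

**Lemma 6.** *The algorithm is linearizable, lock-free and help-free.*

*Proof.* We maintain the following invariant. Whenever the gate is open, it holds $\mathsf{open}(\Phi)$, and $\Phi$ is the number of commits modulo $L$. Moreover, in every pool all marks equal $B_h$, and $F_h[j]=1$ exactly when $P_h[j]\ne\bot$.

Consider a commit at address $g$. No other commit occurs until R2 succeeds. In pool $h$, no mark changes until R3 sets $B_h=b$. Until R7 succeeds, $j_h$ is the only index with a full register and flag $0$. So R4 can mark exactly the other leaves, and R5 can mark exactly the internal nodes off the path to $j_h$. No mark reverts.

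Hence R6 follows this path, R7 acts at $j_h$, and R8 waits until all marks are $b$. The invariant is restored when the gate reopens. By then, $c_0,j_1,\dots,j_{k-2}$ have been fed to the main tape.

*Linearizability.* The archives yield the commits one at a time. Commit $m$, counted from $0$, has $\varphi=m\bmod L$. The next $k-1$ symbols of the main tape give $c_0$ and the $j_h$. The next unused symbol of the tape of $P_h[j_h]$ gives $c_h$. The next unused entry in the archive of $G[g]$ gives the operation. So the responses agree with the commit order, which we take as $f$.

*Lock-freedom.* For almost all coins, each process makes every possible pair of consecutive choices infinitely often. Suppose an infinite execution completes finitely many operations. It has finitely many commits, each of which leads to finitely many successful rules and flushes. So eventually no attempt, rule or flush succeeds.

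Some process takes infinitely many steps. It tries every rule, and a look followed by a flush at every outlet. Hence no rule is enabled and all outlets are empty. It follows that the tapes are empty, the gate is open, and the pools are empty. If the operation of this process were uncommitted, one of its attempts would succeed. So it is committed, and it returns once the process has looked at every archive. This is a contradiction.

*Help-freedom.* Suppose $a$ is decided before $b$. If $a$ is an earlier operation of the same process, this was so from the start. Otherwise $a$ has already committed, ahead of $b$, since solo runs could otherwise produce the opposite order. So the decision dates from the commit of $a$, which is a step of $a$. ∎

### 5.3 System Latency Bound

**Proof Strategy.** Each commit obstructs later ones for a limited time. So if there are few commits, most of the time is unobstructed, and commits occur there at rate $\Omega(1/L)$.

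Give each process an independent Poisson clock of rate $1/n$. The resulting sequence of steps is the uniform schedule, at total rate $1$. Consider a *block* of time $[0,n^2]$, starting from any reachable configuration.

Let $\lambda=C\log^2n$ for a large constant $C$, and let $\tau=n\lambda/L$. Put $\delta=L\lambda$ for the main tape and $\delta=L^2\lambda$ for the other tapes. The block is *good* if the following hold for all intervals inside it.

- Each of R1–R8 is tried in every interval of length $L\lambda$, and each rule R9 in every interval of length $L^2\lambda$.
- Each tape rule at depth $d$ is tried in every interval of length $2^d\delta$.
- For each mailbox, every interval of length $\tau$ contains a look at it and then a flush, as consecutive steps of one process. The same holds for tape leaves, with length $n\lambda$.
- In every interval of length $n\lambda$, each process tells, and listens with each $i$.

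**Lemma 7.** *The block is good with probability at least $1/2$.*

*Proof.* For each requirement, cut the block into intervals of half the stated length. It suffices to satisfy the requirement on these polynomially many intervals. By the class sizes and the action probabilities, a given guess, tell or listen is missing from its interval with probability $e^{-\Omega(\lambda/\log n)}$.

In an interval of length $xn$ with $x\le1$, each process independently takes exactly two steps with probability $\Omega(x^2)$. For a mailbox, take $x=\lambda/(2L)$. The required pair is missing with probability

$$\exp\left(-\Omega(nx^2/L^{2k-2})\right)=e^{-\Omega(\lambda^2)}.$$

There are $O(n)$ tape leaves. So each interval of length $n$ contains the pair for a given leaf with probability $\Omega(1)$, and $\lfloor\lambda/2\rfloor$ disjoint intervals all miss it with probability $e^{-\Omega(\lambda)}$. A union bound finishes the proof. ∎

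**Lemma 8.** *In a good block, every tape satisfies the following.*

1. *If $m$ symbols are fed to it, its root is full for total time at most $2\delta(m+2^{D+1})$.*
2. *A symbol on it at time $t$ is archived by time $t+6\delta2^D$, unless the block ends first.*

*Proof.* Symbol $i$ is fed only after symbol $i-1$ leaves the root. It leaves depth $d<D$ only after symbol $i-2^{d+1}$ leaves depth $d+1$. So when $i$ is fed, symbol $i-2^{D+1}+1$, if it exists, is archived. Let $i_0$ be the first symbol not archived at time $0$. At most $2^{D+1}$ symbols $i\ge i_0$ have been fed by then.

For each $i\ge i_0$ fed by the end of the block, let $e_{-1}(i)$ be the time it is fed, and let $e_d(i)$ be the time it leaves depth $d$. Truncate these times to the block. Once a symbol's next node is empty, one fixed rule stays enabled until it succeeds. A full leaf is flushed within time $n\lambda\le2^D\delta$. Hence

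$$e_d(i)\le\max\{e_{d-1}(i),\ e_{d+1}(i-2^{d+1})\}+2^d\delta,$$

where the second term is omitted if $d=D$ or $i-2^{d+1}<i_0$.

Define $Q_{i_0-1}=0$ and $Q_i=\max\{Q_{i-1},e_{-1}(i)\}+2\delta$. Then $Q_{i-2^{d+1}}\le Q_i-2^{d+2}\delta$. Induction on $i$, and then on $d\ge-1$, gives

$$e_d(i)\le Q_i+(2^{d+1}-3)\delta.$$

The root is therefore full only within the intervals $[e_{-1}(i),Q_i]$. Each adds at most $2\delta$ to the union of the earlier ones, which proves (1). Symbols present at time $0$ have $Q_i\le4\delta2^D$, and so $e_D(i)\le6\delta2^D$. Moving the origin to $t$ proves (2). ∎

**Lemma 9.** *In a good block with $K$ commits, the following all hold outside a set of times of measure $O((K+n)L\lambda\log n)$.*

1. *The gate is open.*
2. *At most $L/4$ flags are set.*
3. *For every $\varphi$, at most a quarter of the mailboxes with first digit $\varphi$ are full.*
4. *At most $n/2$ operations have committed but not returned.*

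*Proof.* (1) After R3, every leaf other than $j_h$ is marked within time $2L\lambda$, since the applicable version of R4 changes at most once. Each further level of marking, and each transition of the gate, takes at most $L\lambda$ once it is enabled. So reopening takes time $O(L\lambda\log n)$, plus waits for the root of the main tape. By Lemma 8(1), these waits total $O(L\lambda(K+2^D))$.

(2) Once a flag is set and its tape root is empty, R9 clears the flag within time $L^2\lambda$. Sum this and Lemma 8(1) over the $O(L)$ pool registers. The number of set flags has integral

$$O(L^2\lambda(K+L2^D))=O(L^2\lambda(K+n)).$$

It therefore exceeds $L/4$ for time $O(L\lambda(K+n))$.

(3) A mailbox that is full at time $t\ge\tau$ was filled during the preceding time $\tau$. Suppose that interval has at most $L^{2k-2}/8$ commits. First digits cycle, so at most $\lceil L^{2k-3}/8\rceil\le L^{2k-3}/4$ of them have a given first digit. The remaining times have measure at most $\tau+8K\tau/L^{2k-2}\le\tau+8KL\lambda$.

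(4) Suppose an operation has committed by time $t$. By (1) and Lemma 8(2), the gate is open again within time $O(nL\lambda)$, since $\delta2^D=O(nL\lambda)$ for every tape. At that point, for this and all earlier commits, the main symbols have been fed and the pool values have been flagged or fed. By R9 and two applications of Lemma 8(2), all of them are archived within a further $O(nL\lambda)$. So are the contents of the mailboxes.

Some process looks at each archive within time $n\lambda$. What it learns reaches every process in at most $\lceil\log_2n\rceil$ rounds of telling and listening, each of length $2n\lambda$. So the operation returns by time $t+O(nL\lambda)$, unless the block ends first.

At most $K+n$ operations wait during the block. Hence more than $n/2$ of them wait simultaneously for time $O((K+n)L\lambda)$. ∎

**Final argument.** Suppose the four conditions of Lemma 9 hold. A step is an attempt with probability at least $1/12$, and it guesses $\varphi$ with probability $1/L$. Its mailbox and pool registers are then all empty with probability at least $1/2$. So commits occur at rate at least $1/(24L)$.

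The expected number of commits is the expected integral of their rate. By Lemmas 7 and 9,

$$24L\,\mathbb E[K]\ \ge\ \frac{n^2}{2}-O\big((\mathbb E[K]+n)L\lambda\log n\big).$$

Since $nL\lambda\log n=o(n^2)$, we get $\mathbb E[K]=\Omega(n^2/(L\log^3n))$, from every starting configuration.

Now sum over blocks. At most $n$ committed operations are pending at any time, and the number of steps by time $t$ differs from $t$ by $O(\sqrt t)$ in expectation. The system latency is therefore $O(L\log^3n)$. With Lemma 6, this proves Theorem 4. ∎

Comparing Theorem 2 for $k$ with Theorem 4 for $k+1$ gives a strict hierarchy.

**Corollary 1.** *Fix $k\ge1$, and allow randomization and unbounded registers. Under the uniform scheduler and the standard workload, the optimal latency of a help-free queue or stack with $k$-CAS exceeds that with $(k+1)$-CAS by a factor $n^{\Omega(1)}$.*

## 6 Discussion

A uniform scheduler can replace helping as a guarantee of progress, but the replacement has a polynomial cost. For queues and stacks on unbounded registers, helping gives logarithmic latency, while no fixed width of CAS gives subpolynomial latency without it.

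We have determined the exponent for $k=1$ and $k=2$. For $k\ge3$ we only place it between $1/(2k+1)$ and $1/(2k)$. Lemma 5(1) shows that the gap comes entirely from lasting commits. Our lower bounds for $k\ge2$ also do not cover counters, whose memory need not reveal who committed. Finally, our construction is meant to locate the exponent, and it stores the whole history. It remains open whether the same latency is possible with bounded words and bounded space.
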